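# AN EXTREMAL PROOF OF THE CONNECTEDNESS OF THE WEAKLY EFFICIENT SET IN LINEAR FRACTIONAL VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huong and Yen showed that a linear fractional vector optimization problem on a compact convex set has a connected weakly efficient solution set, provided that the ordering cone is the nonnegative orthant or the criteria are affine. This note gives a short proof that treats both cases at once. If the solution set split into two closed parts, their values would have a minimal common upper bound, and we show that this bound could be lowered. No optimality condition, parametric problem, or set-valued map is needed. An example shows that the assumption on the cone or the criteria cannot be omitted.

**Keywords.** Connectedness; Level set; Linear fractional function; Vector optimization; Weakly efficient solution.

## 1. Introduction

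Connectedness of the solution sets is a classical topic in the theory of *linear fractional vector optimization problems* (LFVOPs). For polyhedral constraint sets and the componentwise order, it was studied by Choo and Atkins [1] and by Yen and Phuong [2]. Huong and Yen [3] admitted closed convex constraint sets and general ordering cones. Their main connectedness result [3, Theorem 4.2] says that the weakly efficient solution set is connected if the constraint set is compact and either the cone is the nonnegative orthant or the criteria are affine. The closest earlier results concern quasiconvex criteria. Warburton's theorem [4] already contains the orthant case, and Helbig [5] treated cone orders in locally convex spaces.

The proofs known to us share one scheme. The solution set is represented as the union of the solution sets of a parametric family of auxiliary problems. These sets are shown to be nonempty, to be connected, and to depend upper semicontinuously on the parameter. A theorem on images of connected sets under set-valued maps [4, 6] then applies. A recent account of this scheme is given in [7, Section 1]. In [3], the auxiliary problems are monotone variational inequalities, so optimality conditions, an existence theorem, and the Minty lemma are needed as well.

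The present note does without this scheme. It contains:

- a direct proof of [3, Theorem 4.2] under its original assumptions, which uses only compactness, continuity, and the connectedness of the level sets;
- two complements, namely a brief proof of the companion result [3, Theorem 4.3] and an example addressing the four questions in [3, Section 5].

The contribution to the first item is the argument, not the statement. Its key step has a discrete counterpart in Buchberger's chain criterion, where a pair of monomials is replaced by pairs with smaller least common multiples; see [8, Chapter 3] and [9]. Order-extremal elements also appear in a connectedness argument of Gorno and Rivello [10] for preferences. We have not found the argument below in the vector optimization literature.

Section 2 fixes the setting and proves two standard facts. Section 3 gives the main proof. Section 4 contains the complements, and Section 5 lists two questions.

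## 2. Preliminaries

Throughout, $K\subset\mathbb R^m$ is a closed convex cone with $K\cap(-K)=\{0\}$ and $\operatorname{int}K\neq\emptyset$. We write $u\le_K u'$ if $u'-u\in K$, and $u<_K u'$ if $u'-u\in\operatorname{int}K$. Note that $0\notin\operatorname{int}K$ and $K+\operatorname{int}K\subset\operatorname{int}K$.

Let $\Delta\subset\mathbb R^n$ be nonempty and compact, and let $f:\Delta\to\mathbb R^m$ be continuous. Consider the problem
$$\min{}_K\{f(x):x\in\Delta\}.\tag{2.1}$$

**Definition 2.1.** A point $x\in\Delta$ is *weakly efficient* if no $y\in\Delta$ satisfies $f(y)<_Kf(x)$. It is *efficient* if no $y\in\Delta$ satisfies $f(x)-f(y)\in K\setminus\{0\}$. The sets of such points are denoted by $E^w$ and $E$, respectively.

The *level sets* of $f$ are the compact sets
$$L(u):=\{x\in\Delta: f(x)\le_K u\}\qquad(u\in\mathbb R^m).$$
The empty set is regarded as connected.

We call (2.1) an LFVOP if $\Delta$ is convex and $f_i=p_i/q_i$ for $i=1,\dots,m$, where $p_i,q_i$ are affine and $q_i>0$ on $\Delta$. The assumption of [3] is:

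**(H)** *Either $K=\mathbb R^m_+$, or $q_i\equiv1$ for all $i$ (so that $f$ is affine).*

The next two lemmas are well known; compare [11, Section 3]. We prove them to keep the note self-contained.

**Lemma 2.1.** *There is a linear function $\ell:\mathbb R^m\to\mathbb R$ with $\ell(v)\ge\|v\|$ for all $v\in K$.*

*Proof.* The convex hull $C$ of the unit vectors of $K$ is compact, and $0\notin C$ because $K$ is pointed. Its point $w$ of least norm satisfies $\langle w,v\rangle\ge\|w\|^2>0$ for all $v\in C$. Take $\ell=\langle w,\cdot\rangle/\|w\|^2$. □

Fix such an $\ell$. For $K=\mathbb R^m_+$, the sum of the coordinates will do.

**Lemma 2.2.** *For each $x\in\Delta\setminus E^w$ there is $c\in E^w$ with $f(c)<_Kf(x)$.*

*Proof.* Choose $y\in\Delta$ with $f(y)<_Kf(x)$, and let $c$ minimize $\ell\circ f$ on $L(f(y))$. Then $f(c)<_Kf(x)$. A point $z\in\Delta$ with $f(z)<_Kf(c)$ would lie in $L(f(y))$ and give a smaller value of $\ell\circ f$. Hence $c\in E^w$. □

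## 3. Connectedness of the Weakly Efficient Solution Set

**Theorem 3.1.** ***(Connected Level Sets)*** *Let $\Delta$ be compact and $f$ continuous. If every level set $L(u)$ is connected, then $E^w$ is connected.*

*Proof.* The set $\Delta\setminus E^w$ is the union of the relatively open sets $\{x\in\Delta:f(y)<_Kf(x)\}$, $y\in\Delta$. So $E^w$ is compact. Suppose that it is the union of two disjoint nonempty compact sets $A$ and $B$, and put
$$U:=(f(A)+K)\cap(f(B)+K).$$
This set is closed, because $f(A)$ and $f(B)$ are compact. It contains all large positive multiples of any given vector in $\operatorname{int}K$. Since $\ell(f(a)+v)\ge\ell(f(a))+\|v\|$ for $a\in A$ and $v\in K$, the sublevel sets of $\ell$ on $U$ are bounded. Therefore $\ell$ attains its minimum over $U$ at some point $u$.

The connected set $L(u)$ meets both $A$ and $B$, so it contains a point outside $A\cup B=E^w$. Applying Lemma 2.2 to that point, we get $c\in E^w$ with
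$$f(c)<_K u.\tag{3.1}$$
By symmetry, we may assume that $c\in A$. Write $u=f(b)+v$ with $b\in B$ and $v\in K$. Here $v\ne0$, since otherwise (3.1) would contradict the weak efficiency of $b$.

For small $t\in(0,1)$, the point $u-tv$ lies in $f(c)+K$ by (3.1). It also equals $f(b)+(1-t)v\in f(b)+K$. Thus $u-tv\in U$, while $\ell(u-tv)<\ell(u)$. This contradicts the choice of $u$. □

**Theorem 3.2.** ***(Connectedness of $E^w$ for LFVOPs)*** (See [3, Theorem 4.2]) *If (2.1) is an LFVOP satisfying* (H) *and $\Delta$ is compact, then $E^w$ is connected.*

*Proof.* If $K=\mathbb R^m_+$, then $L(u)=\{x\in\Delta:p_i(x)\le u_iq_i(x)\text{ for all }i\}$. If $f$ is affine, then $L(u)$ is the part of $\Delta$ that an affine map sends into the convex set $u-K$. In both cases $L(u)$ is convex, so Theorem 3.1 applies. □

**Remark 3.1.** For $K=\mathbb R^m_+$, the set $U$ is not needed. Choose $(a,b)\in A\times B$ to minimize $\sum_i\max\{f_i(a),f_i(b)\}$, and put $u_i=\max\{f_i(a),f_i(b)\}$. The segment $[a,b]$ lies in $L(u)$ and must leave $E^w$. So some $c\in E^w$, say $c\in A$, has $f_i(c)<u_i$ for all $i$. As $b$ is weakly efficient, $f_j(b)\le f_j(c)<u_j$ for some $j$. Hence the pair $(c,b)$ gives a smaller sum, a contradiction.

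**Remark 3.2.** One can also derive Theorem 3.1 by the parametric scheme, using the problems $\min\{t: x\in\Delta,\ f(x)\le_K z+te\}$ with a fixed $e\in\operatorname{int}K$ and a parameter $z$. That route avoids variational inequalities. It still requires a representation of $E^w$ by the solution sets of these problems, a stability analysis in $z$, and a transfer of connectedness from the parameter space. None of these steps occurs above, where connectedness is applied once, to the single set $L(u)$.

## 4. Efficient Solutions and an Example

Nothing in this section is needed for Theorem 3.2. Let (2.1) be an LFVOP and let $K^*:=\{\xi:\langle\xi,v\rangle\ge0\ \forall v\in K\}$. Define
$$G_\xi(x,y):=\sum_{i=1}^m\xi_i\,[\,q_i(x)p_i(y)-p_i(x)q_i(y)\,],\qquad S_1(\xi):=\{x\in\Delta:G_\xi(x,y)\ge0\ \ \forall y\in\Delta\}.$$
Then $S_1(\xi)$ is the solution set of the variational inequality (3.16) of [3], which coincides with (3.9) of [3] when all $q_i\equiv1$. Positive scaling of $\xi$ does not change $S_1(\xi)$. So the following statement covers both parts of [3, Theorem 4.3].

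Here we keep the parametric scheme of [2, 3] and only shorten it. We use von Neumann's minimax theorem (see [12, Corollary 37.3.2]): if $\Delta$ is nonempty, compact, and convex, and $G$ is affine in each of its two variables, then $\max_{x\in\Delta}\min_{y\in\Delta}G=\min_{y\in\Delta}\max_{x\in\Delta}G$.

**Theorem 4.1.** ***(A Connected Subset of $E$)*** *If (2.1) is an LFVOP satisfying* (H) *and $\Delta$ is compact, then $P:=\bigcup_{\xi\in\operatorname{int}K^*}S_1(\xi)$ is a connected subset of $E$.*

*Proof.* Let $\xi\in\operatorname{int}K^*$, so that $\langle\xi,\cdot\rangle>0$ on $K\setminus\{0\}$. The function $G_\xi$ is affine in each variable and $G_\xi(y,y)=0$. Hence $S_1(\xi)$ is convex, and it is nonempty by the minimax theorem. If $f(x)-f(y)\in K\setminus\{0\}$, then (H) gives
$$G_\xi(x,y)=\sum_i\xi_i\,q_i(x)q_i(y)\,(f_i(y)-f_i(x))<0.$$
Thus $S_1(\xi)\subset E$.

Suppose that $P$ splits into two disjoint nonempty relatively closed sets. Each $S_1(\xi)$ lies in exactly one of them, which splits $\operatorname{int}K^*$ into two nonempty classes. If $\xi^k\to\xi$ in $\operatorname{int}K^*$ and $x^k\in S_1(\xi^k)$, then $\{x^k\}$ has a cluster point, and this point lies in $S_1(\xi)$. So both classes are relatively closed, contrary to the convexity of $\operatorname{int}K^*$. □

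Questions 1–4 of [3] ask whether Theorems 3.2, 3.3, 4.2, and 4.3 of that paper remain true without additional assumptions. The next example shows that (H) cannot be omitted from any of them. For Theorem 4.3, the example concerns assertion (a).

**Example 4.1.** Let
$$\Delta=[\tfrac12,3],\qquad f(x)=(x,1/x),\qquad K=\{v\in\mathbb R^2:v_1\ge0,\ v_1+v_2\le0\}.$$
The cone $K$ is closed, convex, pointed, and solid. With $g(x)=x+1/x$, the relation $f(y)<_Kf(x)$ means that $y<x$ and $g(y)>g(x)$. Now $g(\frac12)=g(2)=\frac52$, $g<\frac52$ on $(\frac12,2)$, and $g$ increases on $[2,3]$. Therefore
$$E^w=\{\tfrac12\}\cup[2,3],$$
which is disconnected. In agreement with Theorem 3.1, so is the level set $L(f(2))=\{\frac12,2\}$.

The vectors of $\operatorname{int}K^*$ are $\xi=(s-t,-t)$ with $s,t>0$. For these, the multiplier condition (3.1) of [3] reads
$$\big(s-t(1-x^{-2})\big)(y-x)\ge0\qquad\forall y\in\Delta.$$
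It holds for $x=\frac12$. It fails for $x\in(\frac12,1]$, where the first factor is positive. For $x\in(1,3]$, it holds with $s=t(1-x^{-2})$. Hence the set $E_0$ of [3, Theorem 4.3(a)], formed by the points admitting such a multiplier, equals $\{\frac12\}\cup(1,3]$ and is disconnected. Moreover, $\frac32\in E_0\setminus E^w$, so the multiplier condition implies neither efficiency nor weak efficiency.

## 5. Conclusions and Topics for Further Investigations

For a continuous objective map on a compact set, one extremal choice shows that connected level sets force a connected weakly efficient solution set. In the theorem of Huong and Yen, the linear fractional structure and assumption (H) are needed only to make the level sets convex. We close with two questions.

**Question 1.** *Benoist [13] proved the connectedness of $E$ for continuous strictly quasiconcave maximization over a compact convex set. Does this result admit a similar extremal proof?* The argument of Section 3 does not carry over directly, because $E$ need not be closed.

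**Question 2.** *For which cones $K$ is $E^w$ connected for every LFVOP with a compact constraint set?*

## References

[1] E.U. Choo, D.R. Atkins, Connectedness in multiple linear fractional programming, Management Sci. 29 (1983), 250-255.

[2] N.D. Yen, T.D. Phuong, Connectedness and stability of the solution sets in linear fractional vector optimization problems, in "Vector Variational Inequalities and Vector Equilibria" (F. Giannessi, Ed.), pp. 479-489, Kluwer, Dordrecht, 2000.

[3] N.T.T. Huong, N.D. Yen, A new class of vector optimization problems with linear fractional objective criteria, J. Appl. Numer. Optim. 4 (2022), 53-65.

[4] A.R. Warburton, Quasiconcave vector maximization: Connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, J. Optim. Theory Appl. 40 (1983), 537-557.

[5] S. Helbig, On the connectedness of the set of weakly efficient points of a vector optimization problem in locally convex spaces, J. Optim. Theory Appl. 65 (1990), 257-270.

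[6] J.-B. Hiriart-Urruty, Images of connected sets by semicontinuous multifunctions, J. Math. Anal. Appl. 111 (1985), 407-422.

[7] V.T. Hieu, A connectedness result for convex polynomial multi-objective optimization without boundedness, arXiv:2610.01029.

[8] E. Miller, B. Sturmfels, Combinatorial Commutative Algebra, Springer, New York, 2005.

[9] A. Olteanu, V. Welker, The Buchberger resolution, arXiv:1409.2041.

[10] L. Gorno, A. Rivello, A maximum theorem for incomplete preferences, arXiv:2007.09781.

[11] L. Pourkarimi, M. Soleimani-damaneh, Existence, proper Pareto reducibility, and connectedness in multi-objective optimization, arXiv:1506.02253.

[12] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[13] J. Benoist, Connectedness of the efficient set for strictly quasiconcave sets, J. Optim. Theory Appl. 96 (1998), 627-654.
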